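# How Many Clusters Does the Joint Likelihood Choose? A Sharp Threshold for Group-wise Mixtures in Multi-Task Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-wise mixtures in multi-task regression can be fitted by alternately shrinking the coefficients toward their cluster centers and reclustering them. The number of clusters is usually left to BIC. We ask what the iteration does when the penalty is removed, and we find a sharp threshold. Consider a group of $d$ coefficients that is active in $m$ tasks, with $n$ individuals and noise variance $\sigma^2=o(n)$. If $\sigma^2/n$ exceeds $\gamma_*\sqrt{d/m}$, two passes from any starting point give exactly the true number of clusters. Below this level the iteration gives too many. At the threshold the Wasserstein error drops from order $(d/m)^{1/4}$ to order $(d/m)^{1/2}$. We compute $\gamma_*$ for every finite mixture. It is finite when the centers are collinear or well separated. For three close centers forming an acute triangle it is infinite, and the iteration can create spurious clusters even with BIC.

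## 1 Introduction

Clustering is often applied to quantities that must first be estimated. Yao, Dai, Wang, Liu and Zhang (henceforth Yao et al.) cluster brain regions by the effect that a gene has on them, and they read each cluster as a subnetwork. Their algorithm climbs a likelihood in which the regression coefficients and the mixture parameters are both treated as unknowns. It selects the number of clusters by BIC. Their error bounds concern the initial fit, with two Gaussian components and a good starting point. Their Remark 2 suggests that later iterations improve the constant factors.

We ask how many clusters this algorithm reports when BIC is switched off. One expects too many, and that is what happens if the true coefficients are handed to the clustering step. With enough regression noise, however, the redundant centers coincide exactly. The iteration can therefore change both the number of clusters and the rate of convergence. We determine when it does.

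Consistent estimation of the order of a mixture usually relies on a penalty or on a merging step (Keribin, 2000; Guha et al., 2021; Manole and Khalili, 2021). Overfitted mixtures have fourth-root rates (Chen, 1995), and the minimax rate in high dimension contains the term $(d/m)^{1/4}$ (Doss et al., 2023). Recent work gives weak limits for overfitted mixtures (Le et al., 2026) and high-dimensional bounds for the barycenters of redundant components (arXiv:2612.08610). The nonparametric maximum likelihood estimator is known to be sparse (Polyanskiy and Wu, 2020; Han et al., 2026). Our result is exact recovery of the order, without a penalty, for any $d\to\infty$ with $d=o(m)$. It holds for each fixed true mixture, so it does not conflict with minimax lower bounds.

The closest earlier idea is that a Gaussian kernel which is too wide merges centers. This underlies deterministic annealing (Rose et al., 1990), its high-dimensional study by statistical mechanics (Barkai and Sompolinsky, 1994), and the oversmoothing of Aragam and Yang (2024). Serov et al. (2026) study the variance mismatch at which all fitted centers collapse to the global mean. We treat a vanishing mismatch, which removes the redundant centers and keeps the true ones. To our knowledge, neither its sharp threshold nor its dependence on the geometry of the centers was known.

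Section 2 gives the model and Section 3 the iteration. Section 4 proves the threshold (Theorem 1) and studies its geometry (Theorem 2). Section 5 draws the consequences for subnetwork detection.

## 2 Model

We observe a fixed design $X_\ell\in\mathbb R^{n\times d_\ell}$, $1\le \ell\le q$, and responses
$$y_j=\sum_{\ell\in\mathcal G_j}X_\ell b_{\ell j}+\varepsilon_j,\qquad \varepsilon_j\sim N(0,\sigma^2I_n),\qquad 1\le j\le p. \tag{2.1}$$
Here $\mathcal G_j$ lists the groups that are active in task $j$. Let $\phi$ be the standard normal density, $\phi_\mu=\phi(\cdot-\mu)$ and $f_G=\int\phi_\mu\,dG(\mu)$. An active coefficient $b_{\ell j}$ has density $f_{G_\ell^*}$, where $G^*_\ell$ has finite support. All coefficients and noise vectors are independent.

As in equation (3.2) of Yao et al., we condition on the supports and treat them as known (see Remark 1). Their joint log likelihood is the case $\tilde\sigma=\sigma$ of
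$$\sum_{j=1}^p\Big\{-\frac{|y_j-X_{\mathcal G_j}b_{\cdot j}|^2}{2\tilde\sigma^2}+\sum_{\ell\in\mathcal G_j}\log f_{G_\ell}(b_{\ell j})\Big\}, \tag{2.2}$$
where $b_{\cdot j}$ stacks the active coefficients of task $j$.

Fix constants $R,c_0>0$. Each $G_\ell$ ranges over the class $\mathcal M$ of discrete distributions whose atoms have norm at most $R$ and weight at least $c_0$. Let $N(G)$ be the number of distinct atoms of $G$.

## 3 Methodology

Let $\bar\mu_G(x)=\int\mu\,\phi_\mu(x)\,dG(\mu)/f_G(x)$. Start from arbitrary $b^0_{\ell j}$ and $G^0_\ell\in\mathcal M$, and repeat the following for $t=1,2,\dots$.

- **Shrink.** Let $\bar\mu_j^{t-1}$ stack the vectors $\bar\mu_{G^{t-1}_\ell}(b^{t-1}_{\ell j})$, $\ell\in\mathcal G_j$. Set
$$b^t_{\cdot j}=(X_{\mathcal G_j}^\top X_{\mathcal G_j}+\tilde\sigma^2I)^{-1}(X_{\mathcal G_j}^\top y_j+\tilde\sigma^2\bar\mu_j^{t-1}). \tag{3.1}$$
- **Recluster.** With $m_\ell=\#\{j:\ell\in\mathcal G_j\}$ and a penalty $\lambda\ge0$, choose
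$$G_\ell^t\in\arg\max_{G\in\mathcal M}\Big\{\frac1{m_\ell}\sum_{j:\ell\in\mathcal G_j}\log f_G(b^t_{\ell j})-\lambda N(G)\Big\}. \tag{3.2}$$

For $\tilde\sigma=\sigma$ these are Steps 3a and 4 of Yao et al., with Step 4 solved globally over $\mathcal M$. We do not analyze a numerical solver for (3.2). When $\lambda=0$, every maximizer of (2.2) is a fixed point, because $\nabla\log f_G(x)=\bar\mu_G(x)-x$. Taking $\tilde\sigma=0$ clusters the least squares estimates. Taking $\tilde\sigma=\sigma=0$ clusters the true coefficients.

From now on we fix one group $\ell$ and drop its subscript, writing $d$, $m$, $G^*$, $G^t$ and $b_1^t,\dots,b_m^t$. Put
$$\tau=\frac{\sigma^2}n,\qquad \tilde\tau=\frac{\tilde\sigma^2}n,\qquad \kappa=2\tilde\tau-\tau,\qquad \alpha=\frac dm,\qquad \epsilon=\sqrt\alpha+|\kappa|.$$

A heuristic explains these scales. With one cluster and an orthogonal design, the shrunken coefficients have variance $(1+\tau)/(1+\tilde\tau)^2\approx1-\kappa$. This is the familiar underdispersion of posterior means (Louis, 1984). Their largest sample variance over all directions is about $1-\kappa+2\sqrt\alpha$. Splitting the cluster should therefore pay only if $\kappa<2\sqrt\alpha$. With several clusters, moving the centers and weights absorbs part of the deficit $\kappa$, and the answer changes.

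## 4 Theoretical results

We write $|\cdot|$ for the Euclidean norm and $W_1$ for the Wasserstein distance. The symbol $\|\cdot\|$ denotes the operator norm of a matrix or the $L^2(P)$ norm of a function, where $P$ is expectation under $f_*=f_{G^*}$. Constants $c,C>0$ do not depend on the dimensions or on $t$. "With high probability" means with probability tending to one.

- **Assumption 1 (true mixture).** $G^*=\sum_{k=1}^Kw_k\delta_{\mu_k}$ is fixed, its distinct centers being padded with zeros as $d$ grows. We have $|\mu_k|<R$ and $w_k>2c_0$. The centers of the other groups have norm at most $R$.
- **Assumption 2 (weak correlation between active groups).**
$$\max_j\max_{\ell'\in\mathcal G_j}\sum_{\ell''\in\mathcal G_j}\big\|n^{-1}X_{\ell'}^\top X_{\ell''}-\mathbb 1\{\ell'=\ell''\}I\big\|\to0.$$
- **Assumption 3 (scaling).** $d\to\infty$ and $\alpha,\tau,\tilde\tau,\lambda\to0$. Either $\tilde\tau=0$ or $\tilde\tau\ge\tau$, so that $\tau+\tilde\tau\le2\epsilon$. Finally, $\kappa/\sqrt\alpha\to\gamma\in[-\infty,\infty]$.

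The noise level $\sigma$ may vary with $n$. For a standard Gaussian design with groups of size $d$, Assumption 2 holds with high probability once $n\gg\max_j|\mathcal G_j|^2(d+\log q)$. In particular it allows $qd\gg n$.

We now define the threshold. Dividing $\phi_\mu$ and its first two $\mu$-derivatives at $\mu_k$ by $f_*$ gives
$$\psi_k=\psi_k^{(0)}=\frac{\phi_{\mu_k}}{f_*},\qquad \psi_k^{(1)}=(x-\mu_k)\psi_k,\qquad \psi_k^{(2)}=\{(x-\mu_k)(x-\mu_k)^\top-I\}\psi_k.$$
Let $U$ be the span of the $\psi_k$. Let $T$ be the span of $U$ and the coordinates of the $\psi^{(1)}_k$. Write $\Pi_U,\Pi_T$ for the orthogonal projections in $L^2(P)$, applied entrywise. We will often use the following linear independence: if $\sum_kQ_k\psi_k=0$ for polynomials $Q_k$, then every $Q_k$ is zero.

Let $r$ be the dimension of the affine hull of the centers. Regarding $G^*$ as a distribution on $\mathbb R^r$, define
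$$\Psi_k=(I-\Pi_T)\psi_k^{(2)},\qquad \chi_k=(I-\Pi_U)\psi_k^{(1)},$$
$$A_k=\tfrac12P\Big(\Psi_k\sum_{i}w_i\operatorname{tr}\Psi_i\Big),\qquad M_k=P(\chi_k\chi_k^\top),\qquad v_k^2=P\psi_k^2.$$
The matrices $A_k$ and $M_k$ are $r\times r$, and $M_k\succ0$ by linear independence. If $A_k\succ0$, set
$$\beta_k=\max\{2v_k^2,\ \lambda_{\max}(A_k^{-1}M_k)\},\qquad \gamma_k=\frac{\beta_k}{\sqrt{\beta_k-v_k^2}}. \tag{4.1}$$
Otherwise set $\gamma_k=\infty$. The threshold is $\gamma_*=\max_k\gamma_k$. For $K=1$ the matrices are absent and $\gamma_*=2$.

We use the Bernstein, Sudakov–Fernique and Gaussian concentration inequalities (Boucheron et al., 2013; Vershynin, 2018), and two further known results.

**Lemma 1.** (Descartes' rule of signs; Karlin, 1968) *Let $\nu\ne0$ be a signed measure on $\mathbb R$ with finite support or a continuous density, and with all exponential moments finite. The number of real zeros of $s\mapsto\int e^{sx}d\nu(x)$, counted with multiplicity, is at most the number of sign changes of $\nu$.*

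**Lemma 2.** (Wang and Paul, 2014) *Let $Z$ be an $m\times d$ standard Gaussian matrix, with $d\to\infty$ and $d/m\to0$. Let $\Omega\succeq0$ be deterministic with bounded norm, $m^{-1}\operatorname{tr}\Omega\to1$ and $m^{-1}\operatorname{tr}\Omega^2\to v^2$. Then the spectral distribution of $(md)^{-1/2}\{Z^\top\Omega Z-(\operatorname{tr}\Omega)I\}$ converges in probability to the semicircle law on $[-2v,2v]$.*

Call a smooth function $F$ of a fixed number of variables *tame* if $F(\theta)$ and each of its derivatives are $O((1+|\theta|)^2)$. The first proposition supplies the uniform bounds that we need.

**Proposition 1.** *Let $\omega_1,\dots,\omega_m$ be independent vectors of dimension at most $4d$, whose projections on unit vectors have bounded sub-Gaussian norm. For a tame $F$, put*
$$\mathbb Z(V)=\frac1m\sum_j\{F(V^\top\omega_j)-\mathbb EF(V^\top\omega_j)\}.$$
*With high probability, the following hold.*

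*(a) For all unit $v$ and all $a_j\in[0,1]$ with average $\bar a$,*
$$m^{-1}\textstyle\sum_ja_j\langle v,\omega_j\rangle^2\le C(\bar a^{1/3}+\alpha).$$

*(b) For all $V,V'$ of bounded norm,*
$$|\mathbb Z(V)-\mathbb Z(V')|\le C\sqrt{\alpha\|V-V'\|}+C\alpha\log^2\alpha.$$
*In particular $|\mathbb Z(V)|\le C\sqrt\alpha$, since $\mathbb Z(0)=0$.*

*Proof of Proposition 1.* (a) For a fixed index set $S$ and unit $v$, we have $\mathbb E\exp(c\sum_{j\in S}\langle v,\omega_j\rangle^2)\le2^{|S|}$. Apply Markov's inequality and a union bound over $S$ and a $1/4$-net of the sphere. With probability at least $1-Ce^{-d}$,
$$\sum_{j\in S}\langle v,\omega_j\rangle^2\le C\{d+|S|\log(em/|S|)\}\quad\text{for all }S,v.$$
Use this for $S=\{j:a_j>\bar a^{1/2}\}$, which has at most $m\bar a^{1/2}$ elements. Bound the remaining terms using $S=\{1,\dots,m\}$.

(b) Tameness gives
$$|F(V^\top\omega)-F(V'^\top\omega)|\le C\min\{1,|(V-V')^\top\omega|\}\,(1+|V^\top\omega|+|V'^\top\omega|)^2. \tag{4.2}$$
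By Cauchy–Schwarz, the $k$-th moment of this increment is at most $k!\,C^k\|V-V'\|^2$ for $k\ge2$.

Take nets of mesh $2^{-i}$ with at most $e^{Cd(i+1)}$ points. By Bernstein's inequality and a union bound, with probability at least $1-Ce^{-d}$, all pairs of points in the nets of levels $i-1$ and $i$ satisfy
$$|\mathbb Z(V)-\mathbb Z(V')|\le C\|V-V'\|\sqrt{(i+1)\alpha}+C(i+1)\alpha,$$
simultaneously in $i$. Chaining from mesh $\|V-V'\|$ down to mesh $\alpha^3$ gives the claimed bound. It remains to control increments with $\|V-V'\|\le\alpha^3$. These are $O(\alpha)$ by (4.2) and (a), since $a_j=\min\{1,|(V-V')^\top\omega_j|\}$ has average $O(\alpha^3)$. □

A *test function* is a function $h(x)=F(V^\top(1,x))$, with $\|V\|\le C$ and $F$ in a fixed finite list of tame functions. We need two kinds. Let $G=\sum_a\pi_a\delta_{\nu_a}$ have bounded atoms and weights at least $c_0/2$.

- The first is $\log(f_G/\phi)=\log\sum_ae^{\theta_a}$, where $\theta_a=\langle\nu_a,x\rangle-|\nu_a|^2/2+\log\pi_a$.
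- The second is $\nabla_\mu^i\phi_\mu/f_G$, evaluated on unit vectors, for $i\le2$ and $\mu$ in the convex hull of the atoms. It equals a polynomial of degree $i$ in affine forms times $\exp(\langle\mu,x\rangle-|\mu|^2/2-\log\sum_ae^{\theta_a})$. The exponent is bounded above, so the exponential can be cut off smoothly to give a tame $F$.

The next proposition shows that, after two passes, the shrunken coefficients behave like a sample from the true mixture with component variance $1-\kappa$.

**Proposition 2.** *Under Assumptions 1–3 there are i.i.d. $x_1,\dots,x_m\sim f_*$ with the following property. Define*
$$\Lambda(h)=\frac1m\sum_jh(x_j)-Ph-\frac\kappa2P\Delta h,$$
*where $\Delta$ is the Laplacian. With high probability, uniformly over starting points, iterations and test functions:*

*(a) $|\Lambda(h)|\le C\epsilon$, and changing $V$ by $o(1)$ changes $\Lambda(h)$ by $o(\epsilon)$.*

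*(b) For $t\ge1$, every maximizer $G$ in (3.2), with or without the penalty, has $W_1(G,G^*)=o(1)$.*

*(c) For $t\ge2$, $\ m^{-1}\sum_jh(b_j^t)=Ph+\Lambda(h)+o(\epsilon)$.*

*Proof of Proposition 2.* Fix a task $j$. Let $\Gamma=X_{\mathcal G_j}^\top X_{\mathcal G_j}/n$ and $J=(\Gamma+\tilde\tau I)^{-1}$. Let $\mu_{\cdot j}$ stack the true centers of its active coefficients. By (3.1),
$$b^t_{\cdot j}-\mu_{\cdot j}-\tilde\tau J(\bar\mu_j^{t-1}-\mu_{\cdot j})$$
is a centered Gaussian vector that does not depend on $t$ and is independent of the labels. Its covariance is $J^2(\Gamma^2+\tau\Gamma)=(1-\kappa)I+o(\epsilon)$. By a Neumann series, $J-I\to0$ in the block row-sum norm of Assumption 2.

Take the block of our group, with label $z_j$. We obtain
$$b_j^t=\mu_{z_j}+\Sigma_j^{1/2}\xi_j+\tilde\tau e_j^t,\qquad e_j^t=\bar\mu_{G^{t-1}}(b_j^{t-1})-\mu_{z_j}+o(1). \tag{4.3}$$
Here the $\xi_j$ are i.i.d. $N(0,I_d)$, $\|\Sigma_j^{1/2}-(1-\kappa/2)I\|=o(\epsilon)$ and $|e_j^t|\le C$. Set
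$$x_j=\mu_{z_j}+\xi_j,\quad \xi_j'=\epsilon^{-1}(\Sigma_j^{1/2}-I)\xi_j,\quad \tilde x_j=x_j+\epsilon\xi_j',\quad e_j=\bar\mu_{G^*}(x_j)-\mu_{z_j}.$$
We work on the event of Proposition 1 for $\omega_j=(1,x_j,\xi_j',e_j)$. This event does not depend on the iteration or its starting point.

Part (a) follows from Proposition 1(b), since $P\Delta h$ is bounded and Lipschitz in $V$.

As a function of $\omega_j$, $h(\tilde x_j)$ has a coefficient matrix $V'$ within $O(\epsilon)$ of that of $h(x_j)$. Taylor expansion and Gaussian integration by parts give
$$\mathbb Eh(\tilde x_j)-Ph=\langle\Sigma_j^{1/2}-I,P\nabla^2h\rangle+O(\epsilon^2)=-\tfrac\kappa2P\Delta h+o(\epsilon),$$
because $P\nabla^2h$ has bounded rank and norm. Proposition 1 and a Taylor expansion in $\tilde\tau e_j^t$ now yield
$$\frac1m\sum_jh(b_j^t)=Ph+\Lambda(h)+\frac{\tilde\tau}m\sum_j\langle\nabla h(\tilde x_j),e_j^t\rangle+o(\epsilon). \tag{4.4}$$
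Since $|\nabla h(\tilde x_j)|\le C(1+|V'^\top\omega_j|)^2$, the right side is $Ph+O(\epsilon)$.

Apply this to $h=\log(f_G/\phi)$. Every maximizer then satisfies $P\log(f_*/f_G)=O(\epsilon+\lambda)$. A rotation fixing the true centers moves the atoms of $G$ into a subspace of fixed dimension and preserves this divergence. Compactness and the injectivity of $G\mapsto f_G$ prove (b).

Let $t\ge2$. By (b) and the lower bound on the weights, every atom of $G^{t-1}$ is within $o(1)$ of a true center. Write $G^*$ with correspondingly repeated atoms, so that the two lists of atoms and weights differ by $o(1)$. The function $\bar\mu_G$ averages the atoms with weights that are Lipschitz in the forms $\theta_a$. Hence (4.3) at times $t$ and $t-1$, together with Proposition 1(a), gives $m^{-1}\sum_j|e_j^t-e_j|=o(1)$.

By Proposition 1(a) again, replacing $e_j^t$ by $e_j$ in (4.4) costs $o(\epsilon)$. As $e_j$ is bounded, $\langle\nabla h(\tilde x_j),e_j\rangle$ is a tame function of linear forms in $\omega_j$. Its expectation is $O(\epsilon)$, because $\mathbb E(e_j\mid x_j)=0$. Its average is therefore $O(\epsilon)$ by Proposition 1(b). This proves (c). □

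Fix $t\ge2$ and work on this event. Write
$$L(G)=\frac1m\sum_j\log f_G(b_j^t),\qquad D_G(\mu)=\frac1m\sum_j\frac{\phi_\mu(b_j^t)}{f_G(b_j^t)}.$$
The second quantity is the gradient function of Lindsay (1983).

Call $G=\sum_a\pi_a\delta_{\nu_a}$ *local* if its weights are at least $c_0/2$ and $W_1(G,G^*)=o(1)$. Its atoms then fall into nonempty cells $I_1,\dots,I_K$, one near each true center. Let $\hat w_k$ and $\hat\mu_k$ be the mass and barycenter of cell $k$. Define
$$S_k=\sum_{a\in I_k}\pi_a(\nu_a-\hat\mu_k)(\nu_a-\hat\mu_k)^\top,\qquad \rho=\sum_k\big(|\hat w_k-w_k|+|\hat\mu_k-\mu_k|+\operatorname{tr}S_k\big),$$
$$\eta_G=\sum_k\Big\{(\hat w_k-w_k)\psi_k+w_k\langle\hat\mu_k-\mu_k,\psi_k^{(1)}\rangle+\tfrac12\langle S_k,\psi_k^{(2)}\rangle\Big\}.$$
Rotation into a fixed dimension and linear independence show that $\|\eta_G\|\asymp\rho$, uniformly in $d$. For the same reason, the norm of any element of $T$ is comparable to that of its coefficients. Here $T$ is formed in dimension $d$.

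Let $\eta_0\in T$ satisfy $\Lambda(h)=P(\eta_0h)$ for all $h\in T$, and put
$$H_k=\Lambda\big((I-\Pi_T)\psi_k^{(2)}\big)=\Lambda(\psi_k^{(2)})-P(\eta_0\psi_k^{(2)}).$$
By Proposition 2(a), $\|\eta_0\|$ and $\|H_k\|$ are $O(\epsilon)$. The matrix $H_k$ measures the gain from splitting cluster $k$ after all centers and weights have been refitted.

**Proposition 3.** *For local $G$, for $\mu$ in the convex hull of cell $k$, and for $i=0,1,2$, we have in operator norm*
$$\nabla^i(D_G-1)(\mu)=\Lambda(\psi_k^{(i)})-P(\eta_G\psi_k^{(i)})+o(\epsilon+\rho). \tag{4.5}$$
*For local $G\in\mathcal M$,*
$$2\{L(G)-L(G^*)\}=\|\eta_0\|^2-\|\eta_G-\eta_0\|^2+\sum_k\langle S_k,H_k\rangle+o(\epsilon^2+\rho^2). \tag{4.6}$$

*Proof of Proposition 3.* Apply Proposition 2(c) to $h=\nabla_\mu^i\phi_\mu/f_G$, evaluated on unit vectors. Writing $G^*$ with repeated atoms, Proposition 2(a) gives $\Lambda(h)=\Lambda(\psi_k^{(i)})+o(\epsilon)$.

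Let $x'$ be the projection of $x$ on the span of the atoms, the centers and these unit vectors. This span has bounded dimension. Taylor's formula gives
$$|f_G-f_*-\eta_Gf_*|\le o(\rho)\,e^{C|x'|}\phi(x).$$
Hence
$$Ph-\mathbb 1\{i=0\}=-\int\nabla_\mu^i\phi_\mu\,\frac{f_G-f_*}{f_G}=-P(\eta_G\psi_k^{(i)})+o(\rho),$$
which proves (4.5).

For (4.6), join $G^*$ to $G$ by a path $G_s$, $0\le s\le1$. Put $\mu_k(s)=\mu_k+s(\hat\mu_k-\mu_k)$. For $a\in I_k$, use the atoms and weights
$$\nu_a(s)=\mu_k(s)+\sqrt s\,(\nu_a-\hat\mu_k),\qquad \pi_a(s)=\pi_a\{w_k+s(\hat w_k-w_k)\}/\hat w_k.$$
Each $G_s$ is local, and $\eta_{G_s}=s\eta_G+o(\rho)$. With $D=D_{G_s}$,
$$\begin{aligned}\frac{d}{ds}L(G_s)=\sum_k\sum_{a\in I_k}\Big[&\pi_a'(s)\{D(\nu_a(s))-1\}+\pi_a(s)\langle\nabla D(\nu_a(s)),\hat\mu_k-\mu_k\rangle\\&+\frac{\pi_a(s)}{2\sqrt s}\big\langle\nabla D(\nu_a(s))-\nabla D(\mu_k(s)),\ \nu_a-\hat\mu_k\big\rangle\Big],\end{aligned}$$
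since the two subtracted terms sum to zero. Apply the mean value theorem to the last term, and then (4.5). The derivative equals $\Lambda(\eta_G)-s\|\eta_G\|^2+o(\epsilon^2+\rho^2)$. Integrate over $s$ and use
$$\Lambda(\eta_G)=P(\eta_0\eta_G)+\tfrac12\sum_k\langle S_k,H_k\rangle.\qquad\square$$

We next find the sign of $H_k$. The two branches of (4.1) correspond to a spectral edge and an outlying eigenvalue, as in Baik et al. (2005).

**Proposition 4.** *If $\gamma>\gamma_k$, then $\lambda_{\max}(H_k)\le-c\epsilon$ with high probability. If $\gamma<\gamma_k$, or if $A_k$ has a negative eigenvalue, then $\lambda_{\max}(H_k)\ge c\epsilon$ with high probability.*

*Proof of Proposition 4.* After a rigid motion, write $x=(u,\zeta)\in\mathbb R^r\times\mathbb R^{d-r}$, with the centers in the first factor. Then $\zeta$ is standard normal and independent of $u$. The space $T$ is the orthogonal sum of its $r$-dimensional version and the spaces $\zeta_iU$. Consequently
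$$(I-\Pi_T)\psi_k^{(2)}=\begin{pmatrix}\Psi_k(u)&\chi_k(u)\zeta^\top\\ \zeta\chi_k(u)^\top&\psi_k(u)(\zeta\zeta^\top-I)\end{pmatrix}.$$
Integration by parts gives $\frac12P\Delta\Psi_k=A_k$, because $\Delta f_*/f_*=\sum_iw_i\operatorname{tr}\psi_i^{(2)}$.

Let $Z$ have rows $\zeta_j^\top$, let $\Xi$ have rows $\chi_k(u_j)^\top$, and let $\Omega=\operatorname{diag}(\psi_k(u_j))$. The sample average of $\Psi_k$ fluctuates by $O_P(m^{-1/2})=o_P(\sqrt\alpha)$. Thus
$$\frac{H_k}{\sqrt\alpha}=\begin{pmatrix}o_P(1)&B^\top\\B&W\end{pmatrix}-\frac\kappa{\sqrt\alpha}\begin{pmatrix}A_k&0\\0&I\end{pmatrix}, \tag{4.7}$$
where
$$B=\frac{Z^\top\Xi}{\sqrt{md}},\qquad W=\frac{Z^\top\Omega Z-(\operatorname{tr}\Omega)I}{\sqrt{md}}.$$
Condition on the $u_j$. We have $\|\Omega\|\le1/w_k$. By the law of large numbers, Lemma 2 applies with $v=v_k$, and $B^\top B\to M_k$. Proposition 1(b) gives $\|W\|=O_P(1)$.

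We first show that $\lambda_{\max}(W)\to2v_k$. The lower bound follows from Lemma 2. For the upper bound, take independent standard normal vectors $\xi\in\mathbb R^m$ and $\xi'\in\mathbb R^{d-r}$. Compare the processes $\langle a,Zv\rangle$ and $\langle a,\xi\rangle+|a|\langle v,\xi'\rangle$, where $|v|=1$. The increment variance of the second exceeds that of the first by
$$(|a|-|a'|)^2+2(|a||a'|-\langle a,a'\rangle)(1-\langle v,v'\rangle)\ge0.$$
By the Sudakov–Fernique inequality,
$$\mathbb E\|\Omega^{1/2}Z\|\le\mathbb E\sup_{|e|=1}\big\{\langle\Omega^{1/2}\xi,e\rangle+|\xi'|\,|\Omega^{1/2}e|\big\}.$$

Write $\Omega^{1/2}\xi=s_0e_0$ with $s_0>0$ and $|e_0|=1$. The expression in braces is at most
$$s_0+|\xi'|\,|\Omega^{1/2}e_0|+C|\xi'|\,|e-e_0|-\tfrac12s_0|e-e_0|^2.$$
The last two terms together are at most $C\min\{|\xi'|,|\xi'|^2/s_0\}$. This has expectation $o(\sqrt d)$, since $s_0/\sqrt m\to1$. Also $\mathbb Es_0\le\sqrt{\operatorname{tr}\Omega}$, and $|\Omega^{1/2}e_0|$ is bounded and tends to $v_k$. Gaussian concentration now gives
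$$\|\Omega^{1/2}Z\|\le\sqrt{\operatorname{tr}\Omega}+(v_k+o_P(1))\sqrt d.$$
Squaring proves the claim.

We next decouple $B$ from $W$. Let $E$ be an $m\times r$ matrix with orthonormal columns whose range contains that of $\Xi$. Put $Z'=Z+EE^\top(\tilde Z-Z)$, where $\tilde Z$ is an independent copy of $Z$. Then $Z'$ is standard Gaussian and independent of $B$. The matrices $E^\top(\tilde Z-Z)$ and $E^\top\Omega Z$ have norm $O_P(\sqrt d)$. Replacing $Z$ by $Z'$ therefore changes $W$ by $O_P(\sqrt\alpha)$ in norm. The rows of $B$ are i.i.d. Gaussian, so for $s>2v_k$,
$$B^\top(sI-W)^{-1}B\to g(s)M_k,\qquad g(s)=\frac{s-\sqrt{s^2-4v_k^2}}{2v_k^2},$$
in probability. There are three cases.

*Case $\gamma<2v_k$.* The lower right block of (4.7) already gives $\lambda_{\max}(H_k)\ge c\epsilon$. Note that $\gamma_k\ge2v_k$.

*Case $\gamma=\infty$.* Here $H_k/\epsilon=-\operatorname{diag}(A_k,I)+o_P(1)$, which gives both assertions.

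*Case $2v_k\le\gamma<\infty$.* For any $\vartheta$ with $\gamma+\vartheta>2v_k$, the lower right block of $H_k/\sqrt\alpha-\vartheta I$ is negative definite with high probability. Its Schur complement converges to
$$g(\gamma+\vartheta)M_k-\gamma A_k-\vartheta I.$$
Take $\vartheta$ small, negative for the first assertion and positive for the second. It remains to find the sign of $\lambda_{\max}(g(\gamma)M_k-\gamma A_k)$.

This sign is positive if $A_k$ is not positive definite, since $M_k\succ0$. Otherwise write $\gamma=\theta+v_k^2/\theta$ with $\theta\ge v_k$. Then $g(\gamma)=1/\theta$, and the sign is that of
$$\lambda_{\max}(A_k^{-1}M_k)-(\theta^2+v_k^2).$$
Finally, $\gamma$ increases with $\theta$, and $\theta^2+v_k^2=\beta_k$ exactly when $\gamma=\gamma_k$. □

We can now prove the main result.

**Theorem 1.** *Suppose Assumptions 1–3 hold. With high probability, the following holds simultaneously for all starting points, all choices of maximizers in (3.2), and all $t\ge2$.*

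*(i) If $\gamma>\gamma_*$, then*
$$N(G^t)=K\qquad\text{and}\qquad W_1(G^t,G^*)\le C\epsilon.$$

*(ii) Let $\lambda=o(\epsilon^2)$. If $\gamma<\gamma_*$, or if some $A_k$ has a negative eigenvalue, then*
$$N(G^t)>K\qquad\text{and}\qquad c\sqrt\epsilon\le W_1(G^t,G^*)\le C\sqrt\epsilon.$$

*Both parts allow $\lambda=0$, and so they apply to every maximizer of the joint likelihood (2.2).*

*Proof of Theorem 1.* Since $1=\sum_kw_k\psi_k\in T$, we have $P\eta_0=\Lambda(1)=0$. The coefficients of the $\psi_k$ in $\eta_0$ therefore sum to zero. Hence there is a local $G_\circ\in\mathcal M$ with $K$ atoms and $\eta_{G_\circ}=\eta_0$.

The right side of (4.6) is at most $C\epsilon\rho-c\rho^2+o(\epsilon^2)$. So every local $G\in\mathcal M$ with $L(G)\ge L(G^*)-o(\epsilon^2)$ has $\rho=O(\epsilon)$.

(i) Let $G$ maximize $L$ over $\mathcal M$. It is local by Proposition 2(b). By Proposition 4, $H_k\preceq-c\epsilon I$ for all $k$. Comparing $G$ with $G_\circ$ in (4.6) gives $\|\eta_G-\eta_0\|=o(\epsilon)$. By (4.5),
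$$\nabla^2D_G(\mu)=H_k+o(\epsilon)\prec0$$
throughout the convex hull of cell $k$.

Every atom lies in the interior of the ball of radius $R$, so optimality gives $\nabla D_G(\nu_a)=0$. A strictly concave function on a segment cannot be stationary at both endpoints. Each cell therefore contains exactly one atom, and $W_1(G,G^*)\le C\rho\le C\epsilon$.

A penalized maximizer is also local, so it has at least $K$ atoms. Comparison with $G$ shows that it also maximizes $L$, and the same conclusion applies.

(ii) By Proposition 4, there are $k$ and a unit vector $v$ with $v^\top H_kv\ge c\epsilon$. Split the $k$-th atom of $G_\circ$ into two equal halves along $v$, so that $S_k=c'\epsilon vv^\top$. The result $G'$ lies in $\mathcal M$, because $w_k>2c_0$. By (4.6),
$$2\{L(G')-L(G^*)\}\ge\|\eta_0\|^2+(cc'-Cc'^2-o(1))\epsilon^2.$$
Choose $c'$ so that $cc'-Cc'^2>0$.

Since $L(G^t)\ge L(G')-\lambda/c_0$, the fit $G^t$ has $\rho=O(\epsilon)$. By (4.6), its cells satisfy $\sum_k\langle S_k,H_k\rangle\ge c\epsilon^2$, and so $\sum_k\operatorname{tr}S_k\ge c\epsilon$. Some cell thus has at least two atoms. Moreover some atom, of weight at least $c_0$, lies at distance at least $c\sqrt\epsilon$ from every true center. This proves the lower bound on $W_1$. The upper bound is $W_1\le C\sqrt\rho$. □

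The next theorem describes when $\gamma_*$ is finite. The condition $A_k\succ0$ is an analogue of the nondegeneracy of dual certificates in super-resolution (Duval and Peyré, 2015). In that field, total positivity on the line was used by Schiebinger et al. (2018), and the role of planar geometry was studied by Poon and Peyré (2019).

**Theorem 2.** *Fix $K$ and the weights.*

*(a) If the centers are collinear, then $\gamma_*<\infty$. In particular this holds whenever $K\le2$.*

*(b) As $\min_{i\ne k}|\mu_i-\mu_k|\to\infty$, we have $\gamma_*\to2/\sqrt{\min_kw_k}$.*

*(c) Let $K=3$ and $\mu_k=au_k$, where $u_1,u_2,u_3$ form an acute triangle. For all sufficiently small $a>0$, every $A_k$ has a negative eigenvalue.*

*(d) For two equally weighted centers at distance $2a$, we have $\gamma_*\sim\sqrt{3/2}\,/a$ as $a\to0$.*

*Proof of Theorem 2.* We work in $\mathbb R^r$.

(a) The case $r=0$ is immediate, so let $r=1$. Put $\varrho=\sum_kw_k\Psi_k$, which is nonzero by linear independence. For some constants $a_k,a_k'$,
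$$\varrho f_*=\sum_k(w_k\partial_\mu^2+a_k\partial_\mu+a_k')\phi_\mu\big|_{\mu=\mu_k}.$$
Replace the derivatives by central differences with a small step. The coefficients near each center then have signs $+,-,+$, which gives $2K$ sign changes in total. By Lemma 1 and passage to the pointwise limit, $\varrho$ changes sign at most $2K$ times.

By Lemma 1 again, $\mathcal C(\mu)=\int\varrho\,\phi_\mu$ has at most $2K$ zeros, counted with multiplicity. Since $\varrho\perp T$, we have $\mathcal C(\mu_k)=\mathcal C'(\mu_k)=0$ for every $k$. These zeros are therefore exactly double, and there are no others. So the numbers $\mathcal C''(\mu_k)=2A_k$ are nonzero and have a common sign. The sign is positive, because $2\sum_kw_kA_k=\|\varrho\|^2$.

(b) We may assume that $r$ is fixed. For polynomials $Q,Q'$ and $\xi\sim N(0,I_r)$, dominated convergence gives
$$P\{Q(x-\mu_k)\psi_k\;Q'(x-\mu_i)\psi_i\}\to\mathbb 1\{i=k\}\,\mathbb E\{Q(\xi)Q'(\xi)\}/w_k.$$
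For $i\ne k$, use $\phi_{\mu_k}\phi_{\mu_i}/f_*\le C(\phi_{\mu_k}\phi_{\mu_i})^{1/2}$. Orthogonality of the Hermite polynomials now gives $A_k\to I$, $M_k\to I/w_k$ and $v_k^2\to1/w_k$. Substitute these limits in (4.1).

(c) Let $l_1,l_2,l_3$ be the barycentric coordinates of the triangle $u_1u_2u_3$, and let $Q=l_1l_2l_3$. Consider the nine functionals given by the values and first derivatives at the vertices. A cubic annihilated by all nine vanishes on each side, so it is a multiple of $Q$. Hence any functional that annihilates $Q$ agrees on cubics with a combination of the nine.

For a finite combination $\Theta$ of point derivatives, let $\psi[\Theta]$ be the result of applying $\Theta$ to $u\mapsto\phi_{au}/f_*$. The nine functionals generate $T$ in this way. Taylor expansion in $a$ shows that $\|\psi[\Theta]\|=O(a^4)$ whenever $\Theta$ annihilates all cubics.

Fix $\Theta_0$ with $\Theta_0(Q)=1$, and put $h_a=(I-\Pi_T)\psi[\Theta_0]$. Apply the preceding observations to $\Theta-\Theta(Q)\Theta_0$, where $\Theta$ is a second derivative at $u_k$. We get
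$$a^2\Psi_k=\nabla^2Q(u_k)\,h_a+O(a^4)\quad\text{in }L^2(P).$$

To bound $\|h_a\|$ below, let $\tilde Q$ be the cubic with $\int\tilde Q\phi_\mu=a^3Q(\mu/a)$ for all $\mu$. Its coefficients stay bounded as $a\to0$, and $P(\tilde Q\,\psi[\Theta])=a^3\Theta(Q)$. Thus $\tilde Q\perp T$ and $P(\tilde Qh_a)=a^3$, which gives $\|h_a\|\ge ca^3$. Consequently
$$\frac{2a^4A_k}{\|h_a\|^2}\to\nabla^2Q(u_k)\sum_iw_i\Delta Q(u_i).$$
The matrix $\nabla^2Q(u_1)=\nabla l_2\nabla l_3^\top+\nabla l_3\nabla l_2^\top$ is indefinite. Its trace is negative, because the angle at $u_1$ is acute. The same holds at the other vertices. Each limit is therefore a nonzero multiple of an indefinite matrix.

(d) Use the same interpolation argument on the line, with nodes $\pm1$ and the expansion $\phi_{au}/\phi=\sum_i(au)^i\mathrm{He}_i/i!$. The spaces $U$ and $T$ have bases converging to $\mathrm{He}_0,\mathrm{He}_1$ and to $\mathrm{He}_0,\dots,\mathrm{He}_3$, respectively.

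For $U$, the role of $Q$ is played by $u^2-1$, whose derivative at the nodes is $\pm2$. For $T$, it is played by $(u^2-1)^2$, whose second derivative there is $8$. Hence
$$\chi_k=\pm a\,\mathrm{He}_2+o(a),\qquad \Psi_k=\tfrac13a^2\,\mathrm{He}_4+o(a^2).$$
So $M_k\sim2a^2$, $A_k\sim4a^4/3$ and $v_k\to1$. It follows that $\beta_k\sim3/(2a^2)$. □

**Remark 1.** *The supports can be estimated when the groups have comparable sizes $d_\ell\gg\log(pq)$. Suppose Assumption 2 remains true, uniformly, after any one group is added to $\mathcal G_j$. By Gaussian concentration, $|X_\ell^\top y_j|/(n\sqrt{d_\ell})$ tends uniformly to $1$ for active pairs and to $0$ for inactive pairs. Thresholding at $1/2$ then recovers every support with high probability.*

**Remark 2.** *Theorem 1 leaves open the boundary $\gamma=\gamma_*$, except when some $A_k$ has a negative eigenvalue. It does not cover strongly correlated groups or fits with estimated component covariances.*

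## 5 Consequences for subnetwork detection

Consider the setting of Section 4 of Yao et al., in which a gene has two Gaussian components besides the zero component. Theorem 2(a) gives $\gamma_*<\infty$ for every separation and every pair of weights. Under Assumptions 1–3, Theorem 1 has three consequences.

1. **More individuals can produce more spurious subnetworks.** Without a penalty, the iteration with $\tilde\sigma=\sigma$ finds exactly two clusters when $n$ is below $\sigma^2\sqrt{m/d}/\gamma_*$ by a fixed factor. It finds at least three when $n$ is above this level by a fixed factor.

2. **Iterating repairs BIC.** BIC corresponds to $\lambda=(d+1)\log m/(2m)$. If $\tau^2\gg d\log m/m$, BIC applied to the least squares estimates selects too many clusters, since then $\gamma=-\infty$. Two passes with $\tilde\sigma=\sigma$ select the correct number, since then $\gamma=+\infty$.

3. **Iterating changes the rate.** The unpenalized fit to the true coefficients has error of order $(d/m)^{1/4}$. If $\tau=O(\sqrt{d/m})$, running the iteration with $\tilde\tau$ a large enough multiple of $\sqrt{d/m}$ gives error $O(\sqrt{d/m})$. This is the rate of the cluster means when both coefficients and labels are observed.

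The same statements hold for any number of collinear or sufficiently separated clusters. They fail for three close centers forming an acute triangle. By Theorem 2(c), the unpenalized iteration then overfits for every $\gamma$. When $\tau^2\gg d\log m/m$, the iteration reports spurious subnetworks even with BIC.

## References

Aragam, B. and Yang, R. (2024). Model-free estimation of latent structure via multiscale nonparametric maximum likelihood. arXiv:2410.22248.

Baik, J., Ben Arous, G., and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 33.

Barkai, N. and Sompolinsky, H. (1994). Statistical mechanics of the maximum-likelihood density estimation. *Phys. Rev. E*, 50:1766–1769.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.*, 23.

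Doss, N., Wu, Y., Yang, P., and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.*, 51.

Duval, V. and Peyré, G. (2015). Exact support recovery for sparse spikes deconvolution. *Found. Comput. Math.*, 15.

Guha, A., Ho, N., and Nguyen, X. (2021). On posterior contraction of parameters and interpretability in Bayesian mixture modeling. *Bernoulli*, 27.

Han, Y., Shen, Y., and Wu, Y. (2026). Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.

Karlin, S. (1968). *Total Positivity*. Stanford University Press.

Keribin, C. (2000). Consistent estimation of the order of mixture models. *Sankhyā A*, 62.

*Latent recovery in high-dimensional Gaussian mixtures: sparsity and separation* (2026). arXiv:2612.08610.

Le, D., Pham, T., Rinaldo, A., and Ho, N. (2026). Weak limits of parameter estimation in strongly identifiable mixture models. arXiv:2610.25857.

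Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.*, 11.

Louis, T. A. (1984). Estimating a population of parameter values using Bayes and empirical Bayes methods. *J. Amer. Statist. Assoc.*, 79.

Manole, T. and Khalili, A. (2021). Estimating the number of components in finite mixture models via the Group-Sort-Fuse procedure. *Ann. Statist.*, 49.

Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

Poon, C. and Peyré, G. (2019). Multidimensional sparse super-resolution. *SIAM J. Math. Anal.*, 51.

Rose, K., Gurewitz, E., and Fox, G. C. (1990). Statistical mechanics and phase transitions in clustering. *Phys. Rev. Lett.*, 65.

Schiebinger, G., Robeva, E., and Recht, B. (2018). Superresolution without separation. *Inf. Inference*, 7.

Serov, V., Balanov, A., and Bendory, T. (2026). The interplay of signal-to-noise ratio and variance misspecification in Gaussian mixtures. arXiv:2605.02448.

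Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, L. and Paul, D. (2014). Limiting spectral distribution of renormalized separable sample covariance matrices when $p/n\to0$. *J. Multivariate Anal.*, 126:25–52.

Yao, Y., Dai, W., Wang, S., Liu, Z., and Zhang, H. Identifying group-wise mixtures in high-dimensional multi-task learning model with an application in reconstructing brain subnetworks. Manuscript.
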